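\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\St}{\mathsf{St}(p,n)}
\newcommand{\On}{\mathsf{O}(n)}
\newcommand{\E}{\mathcal{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Rot}{\mathcal{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

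\title{\bf The Exact Tolerance to Anisotropic Gains of\\ Almost Global Synchronization on the Stiefel Manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Kuramoto model on the Stiefel manifold $\St$ synchronizes almost globally over every connected undirected graph when $p\leq n-2$, whatever positive scalar gains are placed on the edges. This paper determines how much of that guarantee survives when the gains are symmetric positive definite $p\times p$ matrices. For $2\leq p\leq n-2$, all connected networks whose gains have condition number at most $\kappa$ synchronize almost globally if and only if
\[
n-p-2\;\geq\;(p-1)\,\frac{2\kappa(\kappa-1)}{3\kappa-1}.
\]
In this range of $p$, no anisotropy at all is tolerated when $n=p+2$, and no value of $n$ suffices for all gains. The inequality $p\leq\frac{2n}{3}-1$ of Markdahl, Thunberg, and Gon\c{c}alves turns out to be the exact condition for $\kappa=(7+\sqrt{33})/8$. The counterexamples use only diagonal gains with a common spectrum. If instead all gains share an eigenbasis and an ordering of their eigenvalues, then $p\leq n-2$ remains sufficient.
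\end{abstract}

\section{Introduction}

A distributed feedback law is most useful when its convergence does not depend on how the individual links are tuned. Linear consensus has this property in a strong form. Over a connected graph, each edge may carry its own positive definite matrix gain, and the agents still agree from every initial condition \cite{trinh}. Matrix gains are also natural when the state of an agent is an orthonormal frame, since a link may measure some axes of the frame more accurately than others \cite{olsson}. This paper concerns gradient flows with such gains on the compact real Stiefel manifold $\St$. It asks how unevenly a link may weight the axes before almost global synchronization is lost on some network.

The case of scalar gains is settled. Markdahl, Thunberg, and Gon\c{c}alves proved that all connected graphs synchronize on spheres of dimension at least two \cite{sphere}, and then on $\St$ for $p\leq\frac{2n}{3}-1$ \cite{source,automatica}. They regarded this inequality as a by-product of their proof. McRae and Boumal replaced it by $p\leq n-2$ \cite{mcrae}. That condition is optimal, because $\mathsf{St}(n-1,n)$ is not simply connected and a long cycle of agents can be caught on a noncontractible loop \cite{multiply}. For scalar gains, the only obstruction on a Stiefel manifold is therefore topological.

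Less is known about matrix couplings. For arbitrary quadratic costs on $\St^N$, the value of $n$ needed to exclude spurious second-order critical points grows with $N$ \cite{waldspurger}. Ling excludes such points when the Laplacian of the whole network is well conditioned, and gives examples showing that a hypothesis of this kind is needed \cite{ling1,ling2}. The condition number of the Laplacian is unbounded over connected graphs, so those guarantees are not uniform in the topology. The examples in \cite{waldspurger,ling2}, in turn, do not require each coupling to be symmetric and positive definite.

This paper finds the exact threshold for positive definite gains, for all $2\leq p\leq n-2$. The criterion can be checked one edge at a time, and it contains the sufficiency of $p\leq n-2$ as its isotropic case. The main work is the lower bound. Whenever the criterion fails, we construct a finite network with a stable equilibrium away from consensus, although the manifold is simply connected and every edge is attractive. For somewhat larger anisotropy we give an explicit network, which has $48$ agents on $\mathsf{St}(2,4)$.

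\section{Problem Formulation}

\subsection{Preliminaries}

Matrices carry the inner product $\ip{X}{Y}=\tr X^\top Y$ and the norm $\|X\|=\ip{X}{X}^{1/2}$. Write $\sym X=\frac12(X+X^\top)$, and let $e_1,e_2,\ldots$ be the standard basis vectors. Set
\[
\St=\{S\in\R^{n\times p}\mid S^\top S=I\},\qquad m=n-p.
\]
The columns of $S$ are $s_1,\ldots,s_p$. A matrix $\Delta$ is tangent at $S$ if $\sym S^\top\Delta=0$. The orthogonal projection on the tangent space is $\Pi_SX=X-S\sym S^\top X$.

Each $\Gamma\in\R^{n\times p}$ defines two tangent vector fields,
\begin{equation}\label{eq:HV}
H_\Gamma(S)=(I-SS^\top)\Gamma,\qquad V_\Gamma(S)=S(S^\top\Gamma-\Gamma^\top S).
\end{equation}
They satisfy $\Pi_S\Gamma=H_\Gamma(S)+\frac12V_\Gamma(S)$.

\subsection{Distributed Control Design}

A \emph{network} is a finite simple undirected graph $(\mathcal V,\E)$ on $N$ agents, together with a symmetric positive definite gain $W_{ij}=W_{ji}\in\R^{p\times p}$ for each edge. Its potential on $\St^N$ is
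\begin{equation}\label{eq:U}
U=\tfrac12\sum_{\{i,j\}\in\E}\ip{S_i-S_j}{(S_i-S_j)W_{ij}}
=\sum_{\{i,j\}\in\E}\bigl(\tr W_{ij}-\ip{S_i}{S_jW_{ij}}\bigr).
\end{equation}
The forms $X\mapsto\ip{X}{XW}$ are exactly the quadratic forms on $\R^{n\times p}$ that are invariant under left multiplication by $\On$. Thus \eqref{eq:U} covers every positive definite quadratic penalty on the differences $S_i-S_j$, edge by edge, that needs no common reference frame. With $\mathcal N_i$ the set of neighbors of $i$, the gradient descent flow is
\begin{equation}\label{eq:flow}
\dot S_i=\Pi_{S_i}\sum_{j\in\mathcal N_i}S_jW_{ij}.
\end{equation}
On a connected graph, $U\geq0$ vanishes precisely on the consensus manifold $\C=\{S_1=\cdots=S_N\}$.

\subsection{$\St$-Synchronizing Networks}

The first definition extends the terminology of \cite{source} from graphs to networks.

\begin{definition}
A network is \emph{$\St$-synchronizing} if every local minimizer of $U$ lies in $\C$. The manifold $\C$ is \emph{almost globally asymptotically stable} (AGAS) if it is stable under \eqref{eq:flow} and attracts all initial conditions outside a set of measure zero.
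\end{definition}

\begin{definition}
Let $p\geq2$ and let $W$ have eigenvalues $0<w_1\leq\cdots\leq w_p$. The \emph{anisotropy} of $W$ is
\[
\kappa(W)=\frac{w_2+\cdots+w_p}{(p-1)\,w_1}.
\]
\end{definition}

The anisotropy lies between $1$ and the condition number $w_p/w_1$. The anisotropy and the condition number both equal $\kappa\geq 1$ for the matrices
\begin{equation}\label{eq:Wa}
W^{(a)}=\kappa I-(\kappa-1)e_ae_a^\top,\qquad a=1,\ldots,p,
\end{equation}
which give weight $1$ to column $a$ and weight $\kappa$ to the other columns. We write $\tau=1+(p-1)\kappa$, so that $\sum_aW^{(a)}=\tau I$.

\begin{example}
If the constraints $S_i^\top S_i=I$ are dropped, then $U$ is convex and every connected network reaches consensus, regardless of anisotropy.
\end{example}

\begin{example}
Anisotropy $1$ means $W_{ij}=a_{ij}I$, and for $p=1$ all gains have this form. For $p<n$, all connected networks with such gains are $\St$-synchronizing if and only if $p\leq n-2$ \cite{mcrae,multiply}.
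\end{example}

\subsection{Problem Statement}

By the last example, matrix gains add nothing when $p=1$, and there is no guarantee to preserve when $p\geq n-1$. For each remaining pair $2\leq p\leq n-2$, we seek the largest anisotropy under which all connected networks are $\St$-synchronizing.

\section{Main Result}

The results are stated first, followed by an outline. The proofs occupy Sections \ref{sec:critical} to \ref{sec:finite}.

\begin{theorem}\label{th:main}
Let $2\leq p\leq n-2$ and $\kappa\geq1$, and consider the inequality
\begin{equation}\label{eq:star}
n-p-2\;\geq\;(p-1)\,\frac{2\kappa(\kappa-1)}{3\kappa-1}.
\end{equation}
\begin{enumerate}
\item[(i)] Suppose \eqref{eq:star} holds. Then every connected network with $\kappa(W_{ij})\leq\kappa$ on all edges is $\St$-synchronizing, and $\C$ is AGAS.
\item[(ii)] Suppose \eqref{eq:star} fails, and let $W$ be any positive definite matrix with $\kappa(W)=\kappa$. Then there is a connected network, all of whose gains are diagonal matrices similar to $W$, for which $U$ has a local minimizer outside $\C$ and $\C$ is not AGAS. Both properties persist under all sufficiently small symmetric perturbations of the gains.
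\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:cond}
Let $2\leq p\leq n-2$, $\kappa\geq1$, and $s=(n-p-2)/(p-1)$. The manifold $\C$ is AGAS for all connected networks whose gains have condition number at most $\kappa$ if and only if
\[
\kappa\leq\kappa_*(p,n)=\tfrac14\Bigl(2+3s+\sqrt{9s^2+4s+4}\Bigr).
\]
In particular, $\kappa_*(p,p+2)=1$, and $\kappa_*(p,n)\geq(7+\sqrt{33})/8$ if and only if $p\leq\frac{2n}{3}-1$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{th:main}, with $W=W^{(1)}$ in (ii). The right side of \eqref{eq:star} is strictly increasing for $\kappa\geq1$, and equality holds at $\kappa_*$. The inequality $p\leq\frac{2n}3-1$ is the same as $s\geq\frac12$.
\end{proof}

We obtain no bound on the size of the networks in part (ii). The next result gives explicit networks. For fixed $p$ and large $n$, the anisotropy they need exceeds $\kappa_*$ by a factor tending to $4/3$.

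\begin{theorem}\label{th:explicit}
Let $2\leq p\leq n-2$ and $\kappa\geq1$. Take as agents the $2^pn!/(n-p)!$ frames $(\pm e_{i_1},\ldots,\pm e_{i_p})$ with distinct indices. Join two frames by an edge with gain $W^{(a)}$ if their $a$th columns are orthogonal and their other columns agree. This network is connected. If
\begin{equation}\label{eq:explicit}
n-p-1<(p-1)\,\frac{\kappa(\kappa-1)}{2\kappa-1},
\end{equation}
then the configuration that places every agent at its own frame is a local minimizer of $U$, and $\C$ is not AGAS.
\end{theorem}

On $\mathsf{St}(2,n)$ this network has $4n(n-1)$ agents, and \eqref{eq:explicit} holds for $\kappa=2n-5$. On $\mathsf{St}(2,4)$ it has $48$ agents, with gains $\diag(1,3)$ and $\diag(3,1)$.

In both constructions, different edges disagree about which column matters least. Some disagreement between the edges is necessary.

\begin{proposition}\label{prop:aligned}
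Let $1\leq p\leq n-2$. Suppose that a connected network admits one matrix $O\in\mathsf O(p)$ such that every $O^\top W_{ij}O$ is diagonal with nonincreasing entries. Then it is $\St$-synchronizing and $\C$ is AGAS. This applies in particular if all gains are equal.
\end{proposition}

\paragraph{Outline of the proofs.}
For sufficiency, we average the Hessian over the perturbations $H_\Gamma+\alpha V_\Gamma$. The choice $\alpha=\frac12$ is that of \cite{source}, the choice $\alpha=1$ is that of \cite{mcrae}, and optimizing over such a one-parameter family is an idea of Ling \cite{ling2}. Here the right value is $\alpha=2\kappa/(3\kappa-1)$.

For necessity, we place an agent at every point of $\St$ and let the edges that move column $a$ carry the gain $W^{(a)}$. The question becomes the stability of an identity map, as in the theory of harmonic maps \cite{smith}. The span of the fields \eqref{eq:HV} is invariant under the Hessian, and a spectral gap controls its orthogonal complement. Stability is thereby reduced to a $2\times2$ determinant, which is positive exactly when \eqref{eq:star} fails. The same reduction proves Theorem \ref{th:explicit}. Finally, we pass from the continuum to a finite graph by smoothing, by an exact cubature rule, and by replacing each agent with many copies.

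\subsection{Critical Points and the Intrinsic Hessian}\label{sec:critical}

The normal space at $S$ consists of the matrices $SP$ with $P$ symmetric. A configuration is therefore an equilibrium of \eqref{eq:flow} if and only if
\begin{equation}\label{eq:crit}
\sum_{j\in\mathcal N_i}S_jW_{ij}=S_iP_i,\qquad P_i=P_i^\top,\qquad i\in\mathcal V.
\end{equation}
A curve in $\St$ with velocity $\Delta$ satisfies $\sym S^\top\ddot S=-\Delta^\top\Delta$. Differentiating \eqref{eq:U} twice shows that the Hessian at an equilibrium is the quadratic form
\begin{equation}\label{eq:q}
q(\Delta)=\sum_{i\in\mathcal V}\ip{\Delta_i}{\Delta_iP_i}-2\sum_{\{i,j\}\in\E}\ip{\Delta_i}{\Delta_jW_{ij}}
\end{equation}
on tangent vectors $\Delta=(\Delta_i)_{i=1}^N$. We use three standard facts.

\begin{enumerate}
\item[(F1)] If the graph is connected and $q$ takes a negative value at every equilibrium outside $\C$, then the network is $\St$-synchronizing and $\C$ is AGAS. Indeed, $U$ is a Lyapunov function for $\C$. Every trajectory of an analytic gradient flow on a compact manifold converges, and the initial conditions that lead to equilibria with a negative Hessian eigenvalue form a null set; see \cite[Section 1.2]{mcrae}.

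\item[(F2)] Suppose that $q\succeq0$ at an equilibrium and that $\ker q$ is the tangent space of a manifold of equilibria through it. Then it is a local minimizer, by the Morse--Bott lemma. Local minimizers of analytic functions are stable under gradient descent \cite{absil}. If the equilibrium lies outside $\C$, it follows that $\C$ is not AGAS.

\item[(F3)] Call an equilibrium a \emph{nondegenerate minimizer} if the columns of the $S_i$ together span $\R^n$, $q\succeq0$, and $\ker q$ consists only of the common rotations $(\Omega S_i)_{i=1}^N$, $\Omega^\top=-\Omega$. Then (F2) applies to its $\On$-orbit. Moreover, $\On$ acts freely near it, and $U$ has a positive definite Hessian on the quotient. By the implicit function theorem, a nondegenerate minimizer persists, and moves continuously, under small changes of the gains.
\end{enumerate}

\subsection{The Quadratic Form}\label{sec:upper}

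This section proves Theorem \ref{th:main}(i). Let $\Gamma$ have independent standard normal entries. For constant matrices $M$ of the appropriate sizes,
\[
\Ex\,\Gamma^\top M\Gamma=(\tr M)I,\qquad
\Ex\,\Gamma M\Gamma^\top=(\tr M)I,\qquad
\Ex\,\Gamma^\top M\Gamma^\top=M^\top.
\]
Given $X,Y\in\St$, put
\[
Z=X^\top Y,\quad D=I-\sym Z,\quad R=I-\tfrac12(Z^\top Z+ZZ^\top),\quad d=\tr D,\quad r=\tr R.
\]
Then $D=\frac12(X-Y)^\top(X-Y)\succeq0$ and
\begin{equation}\label{eq:RD}
2D-R=\tfrac12(I-Z)^\top(I-Z)+\tfrac12(I-Z)(I-Z)^\top\succeq0.
\end{equation}
The Gaussian identities give
\begin{align*}
\Ex\,H_\Gamma(X)^\top H_\Gamma(Y)&=(m-r)I,\\
\Ex\,H_\Gamma(X)^\top V_\Gamma(Y)&=rI-(I-Z^\top Z),\\
\Ex\,V_\Gamma(X)^\top H_\Gamma(Y)&=rI-(I-ZZ^\top),\\
\Ex\,V_\Gamma(X)^\top V_\Gamma(Y)&=(p-2-r)I+2R+(p-d)Z.
\end{align*}
Set $\alpha=2\kappa/(3\kappa-1)\in(0,1]$ and $F=H_\Gamma+\alpha V_\Gamma$. Then
\[
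\Ex\,F(X)^\top F(Y)=\bigl(m+\alpha^2(p-2)-(1-\alpha)^2r\bigr)I-2\alpha(1-\alpha)R+\alpha^2(p-d)Z,
\]
which equals $(m+2\alpha^2(p-1))I$ when $X=Y$.

At an equilibrium, take $\Delta_i=F(S_i)$ in \eqref{eq:q}. By \eqref{eq:crit}, $\sum_i\tr P_i=2\sum_{\E}\tr(S_i^\top S_jW_{ij})$. Hence $\Ex\,q=2\sum_\E f(S_i,S_j,W_{ij})$, where, with $u=\tr DW=\tr W-\tr ZW$,
\begin{align*}
f(X,Y,W)&=\bigl(m+2\alpha^2(p-1)\bigr)\tr ZW-\tr\bigl(\Ex[F(X)^\top F(Y)]\,W\bigr)\\
&=-\bigl(m+\alpha^2(p-2)\bigr)u+\alpha^2d\,(\tr W-u)+(1-\alpha)^2r\tr W+2\alpha(1-\alpha)\tr RW.
\end{align*}
From \eqref{eq:RD} we get $r\leq2d$ and $\tr RW\leq2u$. Since $\kappa(W)\leq\kappa$ and $D\succeq0$, we also have $d\tr W\leq\tau w_1d\leq\tau u$. Therefore $f\leq-cu-\alpha^2du$, where
\begin{align*}
c&=m+\alpha^2(p-2)-4\alpha(1-\alpha)-\tau\bigl(\alpha^2+2(1-\alpha)^2\bigr)\\
&=m-2-(p-1)\bigl((3\kappa-1)\alpha^2-4\kappa\alpha+2\kappa\bigr)\\
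&=m-2-(p-1)\frac{2\kappa(\kappa-1)}{3\kappa-1}.
\end{align*}
Inequality \eqref{eq:star} says that $c\geq0$. If $X\neq Y$, then $d,u>0$ and so $f<0$, while $f=0$ if $X=Y$. Outside $\C$, some edge has distinct end states, whence $\Ex\,q<0$. Fact (F1) completes the proof. \qed

\subsection{Aligned Gains}

This section proves Proposition \ref{prop:aligned}. After replacing $S_i$ by $S_iO$, the gains are diagonal with nonincreasing entries. By (F1), it suffices to show that an equilibrium with $q\succeq0$ lies in $\C$.

Let $g\in\R^n$ be standard normal, $\Gamma=ge_1^\top$, and $F=H_\Gamma+V_\Gamma=ge_1^\top-s_1g^\top S$. With $Z=X^\top Y$,
\[
\Ex\,F(X)^\top F(Y)=(n-2)e_1e_1^\top+Z_{11}Z.
\]
Insert $\Delta_i=F(S_i)$ and $P_i=\sum_jS_i^\top S_jW_{ij}$ in \eqref{eq:q}. An edge with end states $X,Y$ and gain $W$ contributes
\[
2(1-Z_{11})\bigl(\tr ZW-(n-2)W_{11}\bigr)
\]
to $\Ex\,q$. If $Z_{11}<1$, this is negative, because $\tr ZW<\tr W\leq pW_{11}\leq(n-2)W_{11}$. Hence $Z_{11}=1$ on every edge, and all agents have the same first column $x$.

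If $p>1$, hold that column fixed. The other columns form a configuration on $\mathsf{St}(p-1,n-1)$ inside $x^\perp$. It is a critical point of the restricted potential, with positive semidefinite Hessian. The restricted gains are again diagonal with nonincreasing entries, so induction on $p$ finishes the proof. \qed

\subsection{A Two-Dimensional Eigenvalue Problem}\label{sec:two}

Both counterexamples rest on the following calculation. Let $\mathcal M\subset\St$ be compact, with a probability measure $\mu$ of full support. Let $\Pol_k$ be the space of restrictions to $\mathcal M$ of polynomials of degree at most $k$, and let $\Pol=\bigcup_k\Pol_k$. A \emph{field} is a map $F:\mathcal M\to\R^{n\times p}$, with columns $F_1,\ldots,F_p$. It is \emph{tangent} if $\Pi F=F$, where $(\Pi F)(S)=\Pi_SF(S)$. We write $\ip{\cdot}{\cdot}_\mu$ and $\|\cdot\|_\mu$ for the $L^2(\mu)$ inner product and norm. Operators on functions act entrywise on matrices.

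Suppose that $L_1,\ldots,L_p$ are symmetric positive semidefinite operators on $\Pol$. Assume that $L_a$ commutes with multiplication by polynomials in the columns other than $s_a$, and that for some $\ell>0$,
\begin{equation}\label{eq:L}
L_a1=0,\qquad L_as_a=\ell s_a,\qquad L_a(s_as_a^\top)=2m\,s_as_a^\top-2(I-SS^\top).
\end{equation}
Define
\[
L=\sum_aL_a,\qquad \A F=\sum_a(L_aF)W^{(a)},\qquad Q(F)=\ip{F}{(\A-\ell)F}_\mu.
\]
The operator $\A$ acts on column $b$ as $L_b+\kappa\sum_{a\neq b}L_a$. It is thus symmetric, and
\begin{equation}\label{eq:Qsplit}
Q(F)=\ip{F}{(L-\ell)F}_\mu+(\kappa-1)\sum_{a\neq b}\ip{F_b}{L_aF_b}_\mu.
\end{equation}
Let $\X$ be the span of all the fields $H_\Gamma$ and $V_\Gamma$.

\begin{lemma}\label{lem:two}
Every tangent field $F''$ orthogonal to $\X$ has mean zero and satisfies $\ip{(\A-\ell)F'}{F''}_\mu=0$ for all $F'\in\X$. Moreover, $Q$ is positive definite on $\X$ if
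\begin{equation}\label{eq:det}
(2\tau-\ell)\bigl(2m\kappa+\ell(\kappa-1)\bigr)>4m\kappa^2(p-1).
\end{equation}
\end{lemma}

\begin{proof}
The mean vanishes because $\ip{\Gamma}{F''}_\mu=\ip{H_\Gamma+\frac12V_\Gamma}{F''}_\mu=0$ for all $\Gamma$.

The operator $J=\Pi\A-\ell$ is symmetric on polynomial tangent fields. We claim that
\begin{equation}\label{eq:J}
\begin{aligned}
JH_\Gamma&=(2\tau-\ell)H_\Gamma-m\kappa V_\Gamma,\\
JV_\Gamma&=-2\kappa(p-1)H_\Gamma+\bigl(m\kappa+\tfrac12\ell(\kappa-1)\bigr)V_\Gamma.
\end{aligned}
\end{equation}
By linearity and relabeling of the columns, it suffices to take $\Gamma=ge_1^\top$. Then $V_\Gamma=B+B'$, where
\[
B=\sum_{b\neq1}\ip{s_b}{g}\,s_be_1^\top,\qquad B'=-\sum_{b\neq1}\ip{s_b}{g}\,s_1e_b^\top.
\]
From \eqref{eq:L},
\begin{align*}
\A H_\Gamma&=2\tau H_\Gamma-2m\ip{s_1}{g}\,s_1e_1^\top-2m\kappa B,\\
\A B&=2m\kappa B-2\kappa(p-1)H_\Gamma,\\
\A B'&=\ell(1+\kappa)B'.
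\end{align*}
Since $\Pi(s_1e_1^\top)=0$ and $\Pi B=\Pi B'=\frac12V_\Gamma$, this proves \eqref{eq:J}.

In particular $J\X\subset\X$, so $\ip{(\A-\ell)F'}{F''}_\mu=\ip{JF'}{F''}_\mu=0$. The eigenvalues of $J$ on $\X$ are real, and they are eigenvalues of the $2\times2$ coefficient matrix in \eqref{eq:J}. Under \eqref{eq:det}, that matrix has positive determinant and positive diagonal entries. The eigenvalues are therefore positive.
\end{proof}

For $\ell=2m$, inequality \eqref{eq:det} is \eqref{eq:explicit}. For $\ell=m$, it is the negation of \eqref{eq:star}. Since $m\geq2$, either one forces $\kappa>1$.

\subsection{The Network of Coordinate Frames}

This section proves Theorem \ref{th:explicit}. Signed coordinate frames also appear, with different couplings, in \cite[Example 2.10]{ling2}.

Let $\mathcal M$ be the set of agents, with the uniform measure. Call an edge of \emph{type $a$} if it changes column $a$, and let $L_a$ be the graph Laplacian of these edges. The $2m$ neighbors of type $a$ are obtained by replacing $s_a$ with $\pm e_k$, where $k$ is one of the $m$ unused indices. Such moves connect all frames. Likewise, the moves of types other than $b$ connect all frames with a given $b$th column.

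The hypotheses of Section \ref{sec:two} hold with $\ell=2m$. In the configuration of the theorem, the sum in \eqref{eq:crit} at the agent $S$ equals
\[
2m\tau S-\A S=2m(\tau-1)S.
\]
The configuration is thus an equilibrium, and \eqref{eq:q} becomes $q=NQ$.

\begin{lemma}\label{lem:gap1}
On functions of mean zero, $L\succeq2m$.
\end{lemma}

\begin{proof}
The sign changes of the columns commute with every $L_a$, so we may consider functions that are even or odd in each column. If $f$ is odd in $s_a$, then $L_af=2mf$, and the claim follows.

If $f$ is even in all columns, it depends only on $(i_1,\ldots,i_p)$. We use the usual character computation for arrangement graphs; compare \cite{araujo}. View $f$ as a function on the symmetric group $\mathfrak S_n$ that is right invariant under the subgroup $\mathfrak S_m$ permuting the last $m$ positions. Then $\frac12L$ acts, in the right regular representation, as
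\[
\sum_{a\leq p<b}\bigl(1-(a\;b)\bigr)=pm-t_n+t_p+t_m.
\]
Here $t_n$, $t_p$, $t_m$ are the sums of all transpositions in $\mathfrak S_n$, in the subgroup $\mathfrak S_p$ of the first $p$ positions, and in $\mathfrak S_m$.

Two classical facts apply \cite{symmetric}. The sum of all transpositions acts on the irreducible representation with Young diagram $\lambda$ as the sum of the contents (column minus row) of the boxes of $\lambda$. By Pieri's rule, the $\mathfrak S_m$-fixed vectors of $\lambda$ split under $\mathfrak S_p$ into the diagrams obtained by removing $m$ boxes in distinct columns.

Each eigenvalue of $\frac12L$ is therefore $pm+\binom m2$ minus the total content of $m$ boxes of $\lambda$ in distinct columns. Functions of mean zero involve only $\lambda\neq(n)$, and such a diagram has at most $n-1$ columns. The total content is then at most $(n-2)+\cdots+(p-1)=m(p-1)+\binom m2$. The eigenvalue is at least $m$.
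\end{proof}

Split a tangent field as $F=F'+F''$ with $F'\in\X$ and $F''\perp\X$. By Lemma \ref{lem:two}, $Q(F)=Q(F')+Q(F'')$, and $Q(F')>0$ unless $F'=0$. By Lemma \ref{lem:gap1} and \eqref{eq:Qsplit}, $Q(F'')\geq0$. Hence $q\succeq0$.

Suppose $Q(F)=0$. Then $F=F''$, $LF=2mF$, and $L_aF_b=0$ for $a\neq b$. The last condition gives $F_b=h_b(s_b)$ for some function $h_b$. The equation $L_bF_b=2mF_b$ now says that
\[
\sum_{k\in\mathcal I}\bigl(h_b(e_k)+h_b(-e_k)\bigr)=0
\]
for every set $\mathcal I$ of $m$ indices. As $0<m<n$, every summand vanishes. So $h_b$ is odd, and $F_b=M_bs_b$ for some $M_b\in\R^{n\times n}$. Tangency at all coordinate frames means that each $M_b$ has zero diagonal and that $M_a=-M_b^\top$ for $a\neq b$.

If $p\geq3$, all the $M_b$ equal one skew-symmetric matrix. Then $\ker q$ is the tangent space of the $\On$-orbit, and (F2) applies.

If $p=2$, then $F=(Ms_1,-M^\top s_2)$, where $M$ has zero diagonal. For any small $M$ with zero diagonal, put $G=I+M$ and move the agent $(s_1,s_2)$ to
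\[
\left(\frac{Gs_1}{\|Gs_1\|},\ \frac{G^{-\top}s_2}{\|G^{-\top}s_2\|}\right)\in\mathsf{St}(2,n).
\]
Among the neighbors of type $a$, the $a$th columns still cancel in pairs, and the other column is still shared. Hence \eqref{eq:crit} holds with $P_i=2m\kappa I$. The derivative of this family at $M=0$ is the injective map $M\mapsto(Ms_1,-M^\top s_2)$. We have found a manifold of equilibria whose tangent space is $\ker q$, and (F2) applies again. \qed

\subsection{The Continuum Network}\label{sec:continuum}

The remaining sections prove Theorem \ref{th:main}(ii). Assume that \eqref{eq:star} fails.

Let $\mathcal M=\St$, with its $\On$-invariant probability measure $\mu$. Given the other columns, $s_a$ is uniformly distributed on a unit sphere of dimension $m$. Let $L_a$ be the nonnegative Laplace--Beltrami operator of that sphere. For a polynomial $f$ on $\R^{n\times p}$,
\begin{equation}\label{eq:La}
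L_af=-\tr\bigl((I-SS^\top)\nabla_a^2f\bigr)+m\ip{s_a}{\nabla_af},
\end{equation}
where $\nabla_a$ is the Euclidean derivative with respect to $s_a$. Thus $L_a$ preserves each $\Pol_k$, and the hypotheses of Section \ref{sec:two} hold with $\ell=m$.

\begin{lemma}\label{lem:gap2}
On polynomials orthogonal to $\Pol_1$, $L\succeq2m$.
\end{lemma}

\begin{proof}
Summing \eqref{eq:La} over $a$ defines an operator $\tilde L$ on the polynomials on $\R^{n\times p}$. Let $\psi_{uv}(S)=(SS^\top)_{uv}$. For $f$ homogeneous of degree $k$,
\[
\tilde Lf=mkf+\sum_{u,v}\psi_{uv}(S)\,\psi_{uv}(\partial)f+(\text{terms of degree }k-2).
\]
In the Fischer inner product $(f,h)\mapsto(f(\partial)h)(0)$, the operator $\psi_{uv}(\partial)$ is the adjoint of multiplication by $\psi_{uv}$. The middle term is therefore a positive semidefinite operator on homogeneous polynomials of degree $k$.

Consider $\tilde L$ on the polynomials of degree at most $k$, modulo those of degree at most $1$. It is block triangular there, and all its eigenvalues are at least $2m$. The space $\Pol_k/\Pol_1$ is a quotient of this space, so $L$ has the same property on it. Since $L$ is symmetric and preserves $\Pol_1$, the claim follows.
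\end{proof}

To approximate $\A$ by bounded operators, we first show that stability survives a truncation. Let $\A_0$ equal $\A$ on fields with entries in $\Pol_2$, and $2m$ times the identity on their orthogonal complement in $L^2(\mu)$. By Lemma \ref{lem:gap2} and $\A\succeq L$, we have $\A\succeq\A_0$ on polynomial fields. Let $\Rot=\{S\mapsto\Omega S\mid\Omega^\top=-\Omega\}$.

\begin{lemma}\label{lem:coercive}
There is $\varepsilon>0$ such that $Q_0(F):=\ip{F}{(\A_0-m)F}_\mu\geq\varepsilon\|F\|_\mu^2$ for all square integrable tangent fields $F\perp\Rot$.
\end{lemma}

\begin{proof}
Write $F=F'+F''$ with $F'\in\X$ and $F''\perp\X$. The fields in $\X$ are even in $S$ and those in $\Rot$ are odd, so $F''\perp\Rot$. The fields in $\X$ have degree at most two. Lemma \ref{lem:two} therefore shows that $Q_0(F)=Q(F')+Q_0(F'')$, that $Q$ is positive definite on $\X$, and that $F''$ has mean zero.

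Consider $\A_0-m$ on fields of mean zero, tangent or not. A linear field $Ms_ae_b^\top$ is an eigenvector, with eigenvalue $0$ if $a=b$ and $(\kappa-1)m>0$ otherwise. On fields orthogonal to the affine fields, $\A_0-m\succeq m$. Hence
\[
Q_0(F'')\geq m\min\{1,\kappa-1\}\,\dist(F'',\mathcal Z)^2,\qquad
\mathcal Z=\{(M_1s_1,\ldots,M_ps_p)\mid M_b\in\R^{n\times n}\}.
\]
If a field in $\mathcal Z$ is tangent, then $\ip{s_b}{M_bs_b}=0$ identically, so each $M_b$ is skew-symmetric. Tangency also gives $\ip{s_a}{(M_b-M_a)s_b}=0$ for all orthonormal pairs, so $M_a=M_b$. The tangent fields in $\mathcal Z$ are thus exactly those in $\Rot$.

Consequently, the closed space of tangent fields orthogonal to $\Rot$ meets $\mathcal Z$ only in zero. Since $\mathcal Z$ has finite dimension, $\dist(F'',\mathcal Z)\geq c\|F''\|_\mu$ for some constant $c>0$. Adding the bounds for $F'$ and $F''$ proves the lemma.
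\end{proof}

\subsection{Polynomial Interaction Kernels}

The next step replaces the differential operators by attractive interactions between pairs of points.

\begin{lemma}\label{lem:kernel}
There are strictly positive, symmetric polynomial functions $h_1,\ldots,h_p$ on $\St\times\St$ and a number $\rho>0$ with the following properties. Define
\[
K(S,T)=\sum_ah_a(S,T)W^{(a)},\qquad(\K F)(S)=\int F(T)K(S,T)\,d\mu(T).
\]
Then the identity field $S\mapsto S$ satisfies $\K S=\rho S$. On square integrable tangent fields, $\rho-\Pi\K$ is positive semidefinite with kernel $\Rot$.
\end{lemma}

\begin{proof}
Let $L_0=-\sum_{u<v}\partial_{uv}^2$, where $\partial_{uv}$ differentiates along the rotations of the $(u,v)$ coordinate plane of $\R^n$. This operator is symmetric and nonnegative. It is elliptic because the rotations act transitively. It commutes with each $L_a$, since $L_a$ commutes with $\On$. It preserves each $\Pol_k$, and $\Pol$ is dense in $L^2(\mu)$, so its finite-dimensional eigenspaces consist of polynomials. On linear functions it equals $n-1$.

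For $\delta>0$, the operator $L_a+\delta L_0$ is symmetric, elliptic of second order, and annihilates constants. It is therefore a weighted Laplacian on the compact connected manifold $\St$. Its heat kernel at any time $t>0$ is smooth, symmetric, and strictly positive \cite[Chapters 7 and 8]{grigoryan}.

Let $E_\Lambda$ be the spectral projection of $L_0$ on the eigenvalues at most $\Lambda$, and let $h_a$ be the kernel of
\[
\mathcal T_a=E_\Lambda\exp\bigl(-t(L_a+\delta L_0)\bigr).
\]
This kernel is a symmetric polynomial. It is a partial sum of the expansion of the heat kernel in a joint eigenbasis of $L_0$ and $L_a$. By Mercer's theorem, that expansion converges uniformly. Thus, for fixed $\delta$ and $t$, all the $h_a$ are strictly positive once $\Lambda$ is large.

We choose $\delta$, $t$, and $\Lambda$ in this order. Fix $\delta$ with $\tau\delta(n-1)\leq\varepsilon/4$. Fix $\Lambda_0\geq2m/\delta$ such that the range of $E_{\Lambda_0}$ contains $\Pol_2$. For $\Lambda\geq\Lambda_0$, we have $\K S=\rho S$ with
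\[
\rho=e^{-t\delta(n-1)}\bigl(e^{-tm}+\tau-1\bigr)>0,
\]
and hence $\K=\rho$ on $\Rot$. Put $\A_t=(\tau-\K)/t$ and $\ell_t=(\tau-\rho)/t$. As $t\to0$,
\[
\ell_t\to m+\tau\delta(n-1)\leq m+\varepsilon/4.
\]

The range of $E_{\Lambda_0}$ and its orthogonal complement are invariant under both $\A_t$ and $\A_0$. On the range, which has finite dimension, $\A_t$ does not depend on $\Lambda$ and converges to $\A+\tau\delta L_0\succeq\A_0$. On the complement, $\mathcal T_a\preceq e^{-2mt}$, so for small $t$,
\[
\A_t\succeq\tau(1-e^{-2mt})/t\geq2m=\A_0.
\]
We may therefore fix $t$ so that, for all $\Lambda\geq\Lambda_0$,
\[
(\rho-\K)/t=\A_t-\ell_t\succeq\A_0-m-\varepsilon/2.
\]
By Lemma \ref{lem:coercive}, the form of $\rho-\K$ is positive definite on tangent fields orthogonal to $\Rot$. Finally, take $\Lambda$ large enough that the kernels are positive.
\end{proof}

\subsection{Finite Networks}\label{sec:finite}

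\paragraph{An exact cubature.}
Let $k$ bound the degree of $K$ in each argument. By Tchakaloff's theorem \cite{bayer}, there are points $S_1,\ldots,S_N\in\St$ and weights $\mu_i>0$ such that $\sum_i\mu_if(S_i)=\int f\,d\mu$ for all $f\in\Pol_{2k+2}$. In particular,
\begin{equation}\label{eq:moments}
\sum_i\mu_iS_i=0,\qquad\sum_i\mu_iS_iS_i^\top=\tfrac pnI.
\end{equation}
Set $W_{ij}=\mu_i\mu_jK(S_i,S_j)$ for all $i,j$. Use these matrices, for $i\neq j$, as gains on the complete graph. They are positive definite, and $\K S=\rho S$ gives
\[
\sum_{j\neq i}S_jW_{ij}=S_iP_i,\qquad P_i=\rho\mu_iI-W_{ii}.
\]
So $(S_i)_{i=1}^N$ is an equilibrium. Its Hessian is
\[
q(\Delta)=\sum_i\mu_i\ip{\Delta_i}{\rho\Delta_i-(\K_N\Delta)_i},\qquad
(\K_N\Delta)_i=\Pi_{S_i}\sum_{j=1}^N\mu_j\Delta_jK(S_i,S_j).
\]

The operator $\K_N$ is symmetric on tangent vectors, for the inner product with weights $\mu_i$. Let $\Delta$ be an eigenvector with eigenvalue $\theta\geq\rho$, and define
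\[
F(S)=\theta^{-1}\,\Pi_S\sum_j\mu_j\Delta_jK(S,S_j).
\]
This is a tangent field of degree at most $k+2$, and $F(S_i)=\Delta_i$. The cubature is exact for $T\mapsto F(T)K(S,T)$, so $\Pi\K F=\theta F$. Lemma \ref{lem:kernel} forces $\theta=\rho$ and $F\in\Rot$. Hence $q\succeq0$, and $\ker q$ consists of the common rotations. By \eqref{eq:moments}, the equilibrium is a nondegenerate minimizer outside $\C$.

We record one more property of it:
\begin{equation}\label{eq:onsite}
\ip{\Delta_i}{\Delta_iP_i}>0\quad\text{for all nonzero }\Delta_i\text{ tangent at }S_i.
\end{equation}
Indeed, the left side is the value of $q$ on a perturbation of agent $i$ alone. Such a perturbation is not a common rotation, since $\sum_j\mu_j\Omega S_j=0$.

\paragraph{Gains with a prescribed spectrum.}
Let $w_1\leq\cdots\leq w_p$ be the eigenvalues of the matrix $W$ in the theorem. For $\sigma\in\mathfrak S_p$, put $W_\sigma=\diag(w_{\sigma(1)},\ldots,w_{\sigma(p)})$. Since $\kappa(W)=\kappa$, the average of $W_\sigma$ over the permutations with $\sigma(a)=1$ is $w_1W^{(a)}$. Hence
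\[
W_{ij}=\sum_\sigma c_{ij\sigma}W_\sigma,\qquad c_{ij\sigma}=c_{ji\sigma}>0.
\]
By (F3), we may perturb these coefficients to positive rational numbers and keep a nondegenerate minimizer outside $\C$ that satisfies \eqref{eq:onsite}. After multiplying all gains by a common factor, the coefficients are positive integers. We keep the notation $S_i$, $P_i$, and $q$ for the resulting minimizer.

It remains to realize the integers $c_{ij\sigma}$ by edges of a simple graph. Replacing agents by copies is a familiar device for the Kuramoto model \cite{canale}. Here the copies are joined by point--line incidence graphs, which are well known to be expanders.

Let $\nu$ be a prime larger than every sum $\sum_\sigma c_{ij\sigma}$. For each pair $\{i,j\}$, choose pairwise disjoint sets $\mathcal B_{ij\sigma}=\mathcal B_{ji\sigma}\subset\mathbb F_\nu$ of sizes $c_{ij\sigma}$. The new agents are the triples $(i,x,y)$ with $x,y\in\mathbb F_\nu$, and those with the same $i$ form a \emph{class}. For $i\neq j$, join $(i,x,y)$ to $(j,x',y')$ with gain $W_\sigma$ when
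\[
y+y'-xx'\in\mathcal B_{ij\sigma}.
\]

For $\beta\in\mathbb F_\nu$, let $G_\beta$ be the $0$--$1$ matrix of the relation $y+y'-xx'=\beta$ on $\mathbb F_\nu^2$. It is symmetric, with row sums $\nu$. The entries of $G_\beta^2$ are $\nu$ on the diagonal, $0$ for distinct points with the same $x$, and $1$ otherwise. In particular, two members of a class with different $x$ have a common neighbor. As all pairs of classes are joined, the new graph is connected. Moreover, $G_\beta^2\preceq\nu I+\mathbf 1\mathbf 1^\top$, so $G_\beta$ has norm at most $\sqrt\nu$ on vectors of sum zero.

Place every agent of class $i$ at $S_i$. It has $\nu c_{ij\sigma}$ neighbors in class $j$ with gain $W_\sigma$, so \eqref{eq:crit} holds with the matrix $\nu P_i$. Split a tangent vector into its class means $\bar\Delta_i$ and a remainder $\tilde\Delta$ that sums to zero in each class. The matrices $G_\beta$ preserve this splitting. By \eqref{eq:q} and \eqref{eq:onsite}, the new Hessian $\hat q$ satisfies
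\[
\hat q(\bar\Delta+\tilde\Delta)\geq\nu^3q(\bar\Delta)+\bigl(c_1\nu-c_2\sqrt\nu\bigr)\sum_{i,x,y}\|\tilde\Delta_{(i,x,y)}\|^2.
\]
Here $c_1>0$ is the least eigenvalue of the forms \eqref{eq:onsite}, and $c_2=w_p\max_i\sum_{j\neq i}\sum_\sigma c_{ij\sigma}$. Neither depends on $\nu$.

For large $\nu$, it follows that $\hat q\succeq0$ and that $\hat q$ vanishes only on common rotations. The new network thus has a nondegenerate minimizer outside $\C$, and each of its gains is one of the matrices $W_\sigma$. Facts (F2) and (F3) complete the proof of Theorem \ref{th:main}(ii). \qed

\begin{remark}
The theorem also applies to low-rank relaxations of anisotropic orthogonal synchronization with exact measurements. Given $R_{ij}=R_j^\top R_i$ with unknown $R_i\in\mathsf O(p)$, consider the cost
\[
\tfrac12\sum_{\{i,j\}\in\E}\ip{S_i-S_jR_{ij}}{(S_i-S_jR_{ij})M_{ij}}
\]
on $\St^N$, where each edge has a fixed orientation and a positive definite weight $M_{ij}$. In the variables $S_iR_i^\top$, this is \eqref{eq:U} with $W_{ij}=R_iM_{ij}R_i^\top$. For $2\leq p\leq n-2$, the relaxation of rank $n$ is therefore free of spurious local minimizers, for all connected graphs and all weights of condition number at most $\kappa$, exactly when \eqref{eq:star} holds. The indefinite weights that also arise in \cite{olsson} are not covered.
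\end{remark}

\section{Conclusions}

For $2\leq p\leq n-2$, the guarantee of \cite{source,mcrae} that every connected graph synchronizes extends to positive definite gains of anisotropy at most $\kappa_*(p,n)$, and no further. The tolerance equals $1$ at $n=p+2$, equals $(7+\sqrt{33})/8\approx1.59$ on the line $p=\frac{2n}3-1$, and grows like $3n/(2p-2)$ for fixed $p$. Beyond it, stable disagreement occurs even with commuting gains of a single spectrum, although it cannot occur when the gains are also ordered alike. Two questions are left open. One is how many agents a counterexample needs as $\kappa$ decreases to $\kappa_*$. The other is how much of the state space the spurious minimizers attract.

\end{document}
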